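\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}^2}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fNL}{f_{\mathrm{NL}}}
\newcommand{\fest}{\widehat f_{\mathrm{NL}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wT}{\widetilde T}
\newcommand{\wigner}[6]{\begin{pmatrix}#1&#2&#3\\#4&#5&#6\end{pmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the Gaussian approximation for the narrow-band estimator of the non-linearity parameter on the sphere}
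\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that the narrow-band bispectrum estimator of $\fNL$ at resolution $L$ is within $O(L^{-2})$ of a normal law in total variation, in the Gaussian reference model in which Durastanti stated this result. The product formula for Legendre polynomials bounds the directional derivatives of the estimator, and two applications of Stein's equation turn that bound into the theorem, with an explicit constant. No fourth moment theorem is invoked. As a complement, we prove the bound $O(L^{-2}+|\fNL|)$ for the exact quadratically perturbed field, and show that some dependence on $\fNL$ is then unavoidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Cubic statistics are the basic tool for detecting a quadratic perturbation of a Gaussian random field. In the local model for the Cosmic Microwave Background the size of the perturbation is a parameter $\fNL$, which the Komatsu--Spergel--Wandelt estimator \cite{ksw} recovers from a weighted sum of sample bispectra. Limit theorems for the angular bispectrum go back to Marinucci \cite{m06,m08}, and needlet versions were studied in \cite{lm,cm}. Durastanti \cite[Theorem~14]{dur} considers the estimator $\fest$ built on the multipoles $rL\le\ell\le L$, and states that
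\begin{equation}\label{eq:goal}
\dTV\left(\frac{\fest-\fNL}{\sqrt{\Var(\fest)}},Z\right)\le CL^{-2},\qquad Z\sim\mathcal N(0,1).
\end{equation}
There $\fNL\to0$, and the estimation error is identified with its Gaussian component, an element of the third Wiener chaos \cite[Remark~9 and Section~3.2.3]{dur}. We call this the \emph{reference model}.

The argument of \cite{dur} combines asymptotics for Wigner $3j$-symbols, integral approximations of lattice sums, a cumulant formula involving $6j$-symbols, and the bound of $\dTV$ by the square root of the fourth cumulant. It also has a gap. The mixed fourth cumulants of distinct sample bispectra are discarded because these variables are uncorrelated, which gives a standardized fourth cumulant of order $L^{-4}$. The true order is $L^{-2}$ (Remark~\ref{rem:sharp}), so the square-root bound cannot give more than $L^{-1}$. A proof of \eqref{eq:goal} has to avoid the square root.

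We prove \eqref{eq:goal} from two inequalities. If $F$ is the standardized estimator, regarded as a cubic form in independent standard Gaussian variables, and $\mu=\sup_{|v|=1}\E(\partial_vF)^2$, then
\[
\mu=O(L^{-2})\qquad\text{and}\qquad \dTV(F,Z)\le126\,\mu .
\]
The first follows from the product formula for Legendre polynomials. The second needs Wick's formula, the standard bounds for Stein's equation, and a first-order differential inequality. The proof uses no asymptotic expansions, $6j$-symbols or cumulants.

Up to its constant, the second inequality also follows from the optimal fourth moment theorem of Nourdin and Peccati \cite{np15}, and the idea of solving Stein's equation repeatedly is theirs. Their proof rests on the contraction estimates for iterated Gamma operators in \cite{bbnp}; these operators also underlie the recent interpolation proof in \cite{ccl}. Mansanarez, Poly and Swan \cite{mps} avoid contractions and obtain Edgeworth expansions of every order from resolvents of the one-dimensional Ornstein--Uhlenbeck operator, following the spectral viewpoint of \cite{ledoux,acp}. Their method is the closest to ours: our differential inequality is an elementary substitute for such a resolvent estimate, and for cubic forms it takes a few lines. The variance computation that precedes it is standard \cite{no}, and $\sqrt\mu$ is a directional influence in the sense of \cite{hmp}. None of these results is assumed in our proofs of the theorems.

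Section~\ref{sec:prelim} lists the classical facts we use. Section~\ref{sec:est} defines the estimator and states the results. Section~\ref{sec:proofmain} contains the whole proof of \eqref{eq:goal}. Section~\ref{sec:proofexact}, which is not needed for it, examines what happens when the reference model is replaced by the exact perturbed field.

\section{Preliminary results}\label{sec:prelim}

We write $|\cdot|$ for the norm of $L^2(\sphere)$ and for the Euclidean norm of vectors, matrices and tensors. The operator norm is $\|\cdot\|_{\op}$, the supremum norm of a function is $\|\cdot\|_\infty$, and $\|W\|_p=(\E|W|^p)^{1/p}$ for $p<\infty$.

\subsection{Gaussian and perturbed random fields}

Let $\cH_\ell$ be the space of real spherical harmonics of degree $\ell$, of dimension $d_\ell=2\ell+1$. The orthogonal projection $u\mapsto u_\ell$ onto $\cH_\ell$ has kernel $\frac{d_\ell}{4\pi}P_\ell(\langle x,y\rangle)$, where $P_\ell$ is the Legendre polynomial. This kernel is also the covariance function of a standard Gaussian vector $X_\ell$ of $\cH_\ell$. Taking the $X_\ell$ independent, with $A>0$ and $\alpha>2$, set
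\[
C_\ell=A(1+\ell)^{-\alpha},\qquad T_G=\sum_{\ell\ge1}\sqrt{C_\ell}\,X_\ell,\qquad T=T_G+\fNL(T_G^2-1).
\]

\subsection{Angular coupling and the sample bispectrum}

The Adams--Neumann product formula (see \cite[Section~6.8]{aar} and \cite[Chapter~3]{mp}) reads
\begin{equation}\label{eq:adams}
P_aP_b=\sum_{c\ge0}d_cw_{abc}P_c,\qquad
w_{abc}=\wigner abc000^2=\frac{\beta_{s-a}\beta_{s-b}\beta_{s-c}}{(2s+1)\beta_s},\qquad \beta_n=4^{-n}\binom{2n}{n}.
\end{equation}
Here $2s=a+b+c$. The last expression for $w_{abc}$ applies when the triple is \emph{admissible}, meaning that $s$ is an integer and $s\ge a,b,c$; otherwise $w_{abc}=0$. Evaluating \eqref{eq:adams} at $1$, and noting that $\beta_n$ decreases while $n\beta_n^2$ increases from $\beta_1^2=1/4$, we get
\begin{equation}\label{eq:w}
\sum_{c\ge0}d_cw_{abc}=1,\qquad\text{and}\qquad w_{abc}\ge\frac1{4s(2s+1)}\quad\text{for admissible triples with }s\ge1.
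\end{equation}

If a real function $u$ has coefficients $u_{\ell,m}$ in the usual complex basis, its sample bispectrum is
\[
\widehat B_{abc}(u)=\sum_{m_1,m_2,m_3}\wigner abc{m_1}{m_2}{m_3}u_{a,m_1}u_{b,m_2}u_{c,m_3}.
\]
We use it only through Gaunt's formula \cite[Chapter~3]{mp}:
\begin{equation}\label{eq:gaunt}
\rho_{abc}\widehat B_{abc}(u)=\int_{\sphere}u_au_bu_c,\qquad \rho_{abc}=\sqrt{\frac{d_ad_bd_c}{4\pi}}\wigner abc000 .
\end{equation}

\subsection{Wick products and Stein's equation}

The following facts can be found in \cite[Chapters~1--3]{npbook}. Let $X$ be a standard Gaussian vector of $\R^N$. For a tensor $t$ of order $k$, let $I_k(t)$ be the Wick polynomial with coefficients $t$. These polynomials form the $k$-th chaos, and different chaoses are orthogonal. One has $\E I_k(t)^2\le k!\,|t|^2$, with equality for symmetric $t$. For a symmetric matrix $t$, Wick's formula gives
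\begin{equation}\label{eq:wick}
I_2(t)^2=I_4(t\otimes t)+4I_2(t^2)+2|t|^2 .
\end{equation}
The operator $\cL=\Delta-x\cdot\nabla$ is symmetric for the Gaussian measure and acts as $-k$ on the $k$-th chaos. We denote its one-dimensional version by $\cA h=h''-xh'$. If $h\in C^2(\R)$ has bounded second derivative, then $h_t(x)=\E h(e^{-t}x+\sqrt{1-e^{-2t}}Z)$ satisfies
\begin{equation}\label{eq:ou}
\partial_th_t=\cA h_t,\qquad \|h_t''\|_\infty\le e^{-2t}\|h''\|_\infty\qquad(t\ge0).
\end{equation}
For every bounded continuous $g$, Stein's equation has a solution $h\in C^2(\R)$ with
\begin{equation}\label{eq:stein}
\cA h=g-\E g(Z),\qquad \max(\|h'\|_\infty,\|h''\|_\infty)\le2\|g-\E g(Z)\|_\infty .
\end{equation}
Finally, $\dTV(W,Z)$ is the supremum of $|\E g(W)-\E g(Z)|$ over continuous $g:\R\to[0,1]$.

\section{The least squares estimator and its asymptotic Gaussianity}\label{sec:est}

\subsection{The estimator as a cubic form}

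Fix $r\in(0,1/2)$ and an integer $L\ge6$. Let $\cI$ be the set of integers in $[rL,L]$, and put
\[
\cH=\bigoplus_{\ell\in\cI}\cH_\ell,\qquad N=\dim\cH\le(L+1)^2,\qquad U\phi=\sum_{\ell\in\cI}C_\ell^{-1/2}\phi_\ell .
\]
The normalized observation is $\wT=UT$. Its Gaussian part $X=UT_G=\sum_{\ell\in\cI}X_\ell$ is a standard Gaussian vector of $\cH$. From now on $a,b,c$ range over $\cI$. The estimator is
\begin{equation}\label{eq:est}
\fest=\frac{\sum_{a<b<c}\eta_{abc}\widehat B_{abc}}{\sum_{a<b<c}\eta_{abc}^2},\qquad
\eta_{abc}=\eta_0\Gamma_{abc}\rho_{abc},\qquad
\Gamma_{abc}=2\,\frac{C_aC_b+C_aC_c+C_bC_c}{\sqrt{C_aC_bC_c}} .
\end{equation}
Triples that are not admissible have weight zero. The normalization in \cite{dur} is $\eta_0=1/(2\pi)$; our results hold for any fixed $\eta_0>0$.

In the \emph{exact model} the data are $\widehat B_{abc}=\widehat B_{abc}(\wT)$. In the \emph{reference model} the regression errors are replaced by their Gaussian components, so that $\widehat B_{abc}=\fNL\eta_{abc}+\widehat B_{abc}(X)$. The two agree when $\fNL=0$. Define
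\[
S=\sum_{a<b<c}\Gamma_{abc}^2\rho_{abc}^2,\qquad F(u)=\frac1{\sqrt S}\sum_{a<b<c}\Gamma_{abc}\int_{\sphere}u_au_bu_c\quad(u\in\cH).
\]
By \eqref{eq:gaunt},
\begin{equation}\label{eq:models}
\fest-\fNL=\frac{F(X)}{\eta_0\sqrt S}\quad\text{(reference model)},\qquad
\fest=\frac{F(\wT)}{\eta_0\sqrt S}\quad\text{(exact model)}.
\end{equation}
Choose an orthonormal basis in each $\cH_\ell$. Since $a,b,c$ are distinct, $F$ is a \emph{multilinear cubic form} in these coordinates: each monomial is a product of three different variables.

\subsection{Quantitative Gaussian approximation}

The first proposition contains all the geometry, and the second all the normal approximation.

\begin{proposition}\label{prop:geom}
The form $F$ above satisfies $\E F(X)^2=1$ and
\[
\mu:=\sup_{|v|=1}\E\big(\partial_vF(X)\big)^2\le6125\,r^{-2\alpha}L^{-2}.
\]
\end{proposition}

\begin{proposition}\label{prop:cubic}
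Let $X$ be a standard Gaussian vector of $\R^N$, and let $F$ be any multilinear cubic form with $\E F(X)^2=1$. With $\mu$ defined as above, $\dTV(F(X),Z)\le126\,\mu$.
\end{proposition}

\begin{theorem}\label{thm:main}
In the reference model, for all $\alpha>2$, $r\in(0,1/2)$, $\fNL\in\R$ and $L\ge6$,
\[
\dTV\left(\frac{\fest-\fNL}{\sqrt{\Var(\fest)}},Z\right)\le10^6\,r^{-2\alpha}L^{-2}.
\]
In particular, the standardized estimator converges in law to $Z$ as $L\to\infty$.
\end{theorem}

\begin{remark}[The constant]
Theorem~14 of \cite{dur} assumes $\alpha>4$. Its constant is a positive multiple of the square root of
\[
\int\frac{x_1^{1-2\alpha}x_2^{2-2\alpha}x_3^{2+2\alpha}\;dx_1\,dx_2\,dx_3}{(x_1+x_2+x_3)(x_1+x_2-x_3)(x_1-x_2+x_3)(-x_1+x_2+x_3)},
\]
taken over $r\le x_1<x_2<x_3\le\min(1,x_1+x_2)$. The integrand has a simple pole along the face $x_3=x_1+x_2$, which has positive area because $r<1/2$. That constant is therefore infinite. Theorem~\ref{thm:main} gives both the inequality as printed and its intended form \eqref{eq:goal} with $C<\infty$.
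\end{remark}

\subsection{The exact perturbed field}

The next result quantifies the passage from the exact model to the reference model.

\begin{theorem}\label{thm:exact}
Let $\alpha>4$, and let $G^*=(\fest-\fNL)/\sqrt{\Var(\fest)}$ in the exact model. There are $f_0,C>0$, depending only on $A,\alpha,r,\eta_0$, with the following properties.
\begin{enumerate}
\item[(i)] If $|\fNL|\le f_0$ and $L\ge6$, then $\dTV(G^*,Z)\le C(L^{-2}+|\fNL|)$.
\item[(ii)] If $0<|\fNL|\le f_0$ is fixed, then $\liminf_{L\to\infty}\dTV(G^*,Z)>0$. Consequently there is a sequence $\fNL(L)\to0$ along which $L^2\dTV(G^*,Z)\to\infty$.
\end{enumerate}
\end{theorem}

Thus in the exact model the central limit theorem holds whenever $\fNL(L)\to0$, and \eqref{eq:goal} holds when $\fNL=O(L^{-2})$. By (ii), the assumption $\fNL(L)\to0$ alone does not give \eqref{eq:goal} with a finite constant in that model. We do not claim that the power of $|\fNL|$ in (i) is optimal.

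\section{Proofs}\label{sec:proofs}

\subsection{Main results}\label{sec:proofmain}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
For $a\ne b$, the field $X_aX_b$ has covariance function $(4\pi)^{-2}d_ad_bP_aP_b$. Hence \eqref{eq:adams} gives, for $\phi\in\cH$,
\begin{equation}\label{eq:pair}
\E\Big(\int_{\sphere}\phi\,X_aX_b\Big)^2=\frac{d_ad_b}{4\pi}\sum_cw_{abc}|\phi_c|^2 .
\end{equation}
Conditioning on $X_c$, we find that $\int X_aX_bX_c$ has variance $\rho_{abc}^2$ for distinct $a,b,c$. Products indexed by different sets of degrees are orthogonal, as one sees by changing the sign of a single $X_\ell$. Thus $\E F(X)^2=1$, the positivity of $S$ being checked below.

Let $\Gamma_-$ and $\Gamma_+$ be the smallest and largest of the $\Gamma_{abc}$. For a unit vector $v\in\cH$,
\[
\sqrt S\,\partial_vF(X)=\sum_{a<b}\int_{\sphere}\Big(\sum_{c\ne a,b}\Gamma_{abc}v_c\Big)X_aX_b .
\]
The summands are again orthogonal. By \eqref{eq:pair} and the bound $\sum_bd_bw_{abc}\le1$ from \eqref{eq:w},
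\begin{equation}\label{eq:upper}
S\,\E\big(\partial_vF(X)\big)^2\le\frac{\Gamma_+^2}{4\pi}\sum_c|v_c|^2\sum_{a<b}d_ad_bw_{abc}\le\frac{\Gamma_+^2}{4\pi}\cdot\frac N2 .
\end{equation}

To bound $S$ from below, note that $[L/2,L]$ contains at least $p$ integers of each parity, where $p=\lceil L/5\rceil\ge2$. Choosing one even and two odd ones gives $p\binom p2\ge L^3/500$ admissible triples. Each has $d_ad_bd_c\ge L^3$ and, by \eqref{eq:w}, $w_{abc}\ge1/(18L^2)$. Therefore
\begin{equation}\label{eq:lower}
S\ge\frac{\Gamma_-^2}{4\pi}\cdot\frac{L^4}{9000}.
\end{equation}
Finally, $C_L\le C_\ell\le r^{-\alpha}C_L$ on $\cI$. So $\Gamma_+\le6r^{-\alpha}\sqrt{C_L}$, while $\Gamma_-\ge6\sqrt{C_L}$ by the arithmetic--geometric mean inequality. Dividing \eqref{eq:upper} by \eqref{eq:lower} and using $N\le(7L/6)^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
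We write $F$ for $F(X)$ and set $V=\frac13|\nabla F|^2-1$.

\smallskip\noindent\emph{Step 1: the size of $V$.}
Let $K_{ijk}=\partial_i\partial_j\partial_kF$ and $K_i=(K_{ijk})_{j,k}$. By multilinearity, $F=\frac16I_3(K)$ and $\partial_iF=\frac12I_2(K_i)$; in particular $|K|^2=6$. Regard the symmetric tensor $K$ as an $N\times N^2$ matrix. The covariance matrix of $\nabla F$ is then
\[
M=\tfrac12KK^{\top}=\tfrac12\sum_iK_i^2,\qquad\text{with}\quad\operatorname{tr}M=3,\quad\|M\|_{\op}=\mu .
\]
Summing \eqref{eq:wick} over the matrices $K_i$ gives
\[
V=V_2+V_4,\qquad V_2=\tfrac23I_2(M),\qquad V_4=\tfrac1{12}I_4(K^{\top}K).
\]
Since $|K^{\top}K|=|KK^{\top}|=2|M|$ and $|M|^2\le\mu\operatorname{tr}M$,
\begin{equation}\label{eq:V}
\E V^2\le\tfrac89|M|^2+\tfrac23|M|^2\le\tfrac{14}3\mu .
\end{equation}

\smallskip\noindent\emph{Step 2: an identity.}
Let $h\in C^2(\R)$, with $h''$ of polynomial growth. Since $\cL F=-3F$, the chain rule gives $\frac13\cL[h(F)]=\cA h(F)+h''(F)V$. For $W$ in the $k$-th chaos, $k\ge0$, the symmetry of $\cL$ yields
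\begin{equation}\label{eq:key}
\E[\cA h(F)\,W]+\tfrac k3\,\E[h(F)\,W]=-\E[h''(F)\,VW].
\end{equation}

\smallskip\noindent\emph{Step 3: a differential inequality.}
We claim that, if $h''$ is bounded,
\begin{equation}\label{eq:gain}
|\E[\cA h(F)\,V]|\le\tfrac{3\sqrt5}2\,\|h''\|_\infty\,\E V^2 .
\end{equation}
Fix $k\in\{2,4\}$ and put
\[
\lambda=k/3<2,\qquad m(t)=\E[h_t(F)V_k],\qquad \gamma=\|h''\|_\infty\|V\|_2\|V_k\|_2 .
\]
By \eqref{eq:ou}, and by \eqref{eq:key} applied to $h_t$ and $V_k$,
\[
|m'(t)+\lambda m(t)|\le\gamma e^{-2t}\qquad(t\ge0).
\]
As $V_k$ is orthogonal to $1$ and to $F$, we may subtract from $h_t$ its tangent line at $0$ without changing $m(t)$. Hence $|m(t)|\le\frac12\|h_t''\|_\infty\E|F^2V_k|=O(e^{-2t})$, and $e^{\lambda t}m(t)\to0$. Integrating $(e^{\lambda t}m)'$ over $[0,\infty)$ gives $|m(0)|\le\gamma/(2-\lambda)$, and so
\[
|\E[\cA h(F)V_k]|=|m'(0)|\le\gamma+\lambda|m(0)|\le\frac{2\gamma}{2-\lambda}.
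\]
The factor $2/(2-\lambda)$ equals $\frac32$ for $k=2$ and $3$ for $k=4$. By Cauchy--Schwarz, $\frac32\|V_2\|_2+3\|V_4\|_2\le\frac{3\sqrt5}2\|V\|_2$, which proves \eqref{eq:gain}.

\smallskip\noindent\emph{Step 4: Stein's equation, twice.}
Let $g:\R\to[0,1]$ be continuous. By \eqref{eq:stein} there are $h$ and $\widetilde h$ with
\[
\cA h=g-\E g(Z),\quad\|h''\|_\infty\le2,\qquad\cA\widetilde h=h''-\E h''(Z),\quad\|\widetilde h''\|_\infty\le8 .
\]
Using \eqref{eq:key} with $W=1$, and then $\E V=0$,
\[
\E g(F)-\E g(Z)=-\E[h''(F)V]=-\E[\cA\widetilde h(F)\,V].
\]
By \eqref{eq:gain} and \eqref{eq:V}, this is at most $12\sqrt5\,\E V^2\le126\,\mu$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:models}, the standardized estimator is $F(X)$. Apply Propositions~\ref{prop:geom} and~\ref{prop:cubic}, and note that $126\cdot6125<10^6$.
\end{proof}

\begin{remark}[The fourth cumulant]\label{rem:sharp}
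Apply \eqref{eq:key} with $h=x^4$, $W=1$, and then with $h=x^2$, $W=V_k$. This gives
\[
\E F^4-3=3\,\E[F^2V]=\tfrac92\E V_2^2+9\,\E V_4^2\ge4|M|^2\ge\frac{4(\operatorname{tr}M)^2}N\ge\frac{36}{(L+1)^2}.
\]
Together with \eqref{eq:V}, this shows that the fourth cumulant has exact order $L^{-2}$. By \cite[Theorem~1.2]{np15}, along an asymptotically normal sequence of unit variance in a fixed chaos, $\dTV$ is at least a constant times the fourth cumulant. The rate in Theorem~\ref{thm:main} is therefore optimal.
\end{remark}

\subsection{The exact model}\label{sec:proofexact}

In this subsection $\alpha>4$ and $f=\fNL$, and $F,K,V,\mu$ are as above. The notation $\lesssim$ hides constants that depend only on $A,\alpha,r,\eta_0$ and on the exponent $p\in[2,\infty)$ in use. The gradient $\nabla$ is taken in $X$, with the $X_\ell$, $\ell\notin\cI$, held fixed. We use hypercontractivity \cite[Section~2.8]{npbook}: a polynomial $W$ of degree at most $k$ in Gaussian variables satisfies $\|W\|_p\le C_{p,k}\|W\|_2$. By Minkowski's inequality the same holds for vector-valued polynomials.

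\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
\emph{Step 1: splitting the perturbation.}
We have $\wT=X+fY$ with $Y=U(T_G^2)$. Write $T_G=T_-+T_+$, where $T_-$ collects the degrees $\ell<rL/2$. Let $\cH'$ be the sum of the spaces $\cH_\ell$ with $rL/2\le\ell\le2L$, and let $\xi$ be the sum of the corresponding $X_\ell$. Then $\xi$ is independent of $T_-$, and $X$ is its projection onto $\cH$. For a bounded function $\phi$, define $Q_\phi:\cH'\to\cH$ by
\[
Q_\phi v=2U(\phi\,Dv),\qquad Dv=\sum_\ell\sqrt{C_\ell}\,v_\ell .
\]
All the $C_\ell$ involved are comparable to $L^{-\alpha}$, so $\|Q_\phi\|_{\op}\lesssim\|\phi\|_\infty$. By the triangle condition, $U$ annihilates $T_-^2$, and also $T_-X_\ell$ for $\ell>2L$. Hence
\begin{equation}\label{eq:Y}
Y=Q_{T_-}\xi+R,\qquad R=U(T_+^2).
\end{equation}
Since $\|X_\ell\|_\infty\le\sqrt{d_\ell}\,|X_\ell|$, both $\|T_-\|_\infty$ and $\|T_G\|_\infty$ are at most $\Theta=\sum_\ell\sqrt{C_\ell d_\ell}\,|X_\ell|$. Minkowski's inequality and $\alpha>4$ give
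\begin{equation}\label{eq:R}
\|\Theta\|_p\lesssim\sum_{\ell\ge1}\ell^{1-\alpha/2}\lesssim1,\qquad
\|R\|_p\lesssim L^{\alpha/2}\sum_{\ell\ge rL/2}d_\ell C_\ell\lesssim L^{2-\alpha/2}\le1 .
\end{equation}

\smallskip\noindent\emph{Step 2: $G^*$ is close to $F$.}
Let $K(u_1,\dots,u_j)$ denote the tensor of order $3-j$ obtained by inserting $j\le3$ vectors into $K$. For deterministic operators $Q_i:\cH'\to\cH$,
\begin{equation}\label{eq:multi}
\|K(Q_1\xi,\dots,Q_j\xi)\|_p\lesssim\prod_{i\le j}\|Q_i\|_{\op}.
\end{equation}
To see this, we may assume $p=2$ and $\|Q_i\|_{\op}\le1$, and expand in Wick products. The term with no contraction has $L^2$ norm at most $\sqrt{j!}\,|K|\le6$. There are at most three other terms, each with one contraction. The $L^2$ norm of such a term is at most the length of the vector obtained by applying the $N\times N^2$ matrix $K$ to some $Q_iQ_{i'}^{\top}\in\R^{N^2}$. This length is at most $\sqrt{2\mu}\sqrt N\lesssim1$, by Proposition~\ref{prop:geom}.

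Now let $W_1,W_2,W_3\in\{X,Y\}$ and expand each $Y$ by \eqref{eq:Y}. Inserting $R$ into a tensor multiplies its norm by at most $|R|$. So \eqref{eq:multi}, applied conditionally on $T_-$, together with \eqref{eq:R} and H\"older's inequality, gives
\[
\|K(W_1,W_2)\|_p+\|K(W_1,W_2,W_3)\|_p\lesssim1 .
\]
Put $G=F(\wT)$ and let $Q$ be the restriction of $Q_{T_G}$ to $\cH$, so that $\|Q\|_{\op}\lesssim\Theta$. Then
\[
G=\tfrac16K(\wT,\wT,\wT),\qquad\nabla G=\tfrac12(\mathrm{Id}+fQ)^{\top}K(\wT,\wT).
\]
Expanding in $f$ shows that $\|G-F\|_2+\|\nabla G-\nabla F\|_2\lesssim|f|$ for $|f|\le1$. In particular $\sigma=\sqrt{\Var G}$ satisfies $|\sigma-1|\lesssim|f|$. Choose $f_0\le1$ so that $|\sigma-1|\le\frac12$ whenever $|f|\le f_0$. By \eqref{eq:models}, $G^*=(G-\eta_0\sqrt Sf)/\sigma$, and by \eqref{eq:w}, $S\le\Gamma_+^2N^2\lesssim L^{4-\alpha}\le1$. Therefore
\[
\delta:=\|G^*-F\|_2+\|\nabla G^*-\nabla F\|_2\lesssim|f| .
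\]

\smallskip\noindent\emph{Step 3: total variation.}
Let $g$ be bounded and continuous, and let $\psi=h'$ with $h$ as in \eqref{eq:stein}. Thus $g-\E g(Z)=\psi'-x\psi$, and $\psi,\psi'$ are bounded by $4\|g\|_\infty$. For $H\in\{F,G^*\}$ and $W\in\{1,V\}$, Gaussian integration by parts in $X$ gives
\[
3\,\E[F\psi(H)W]=\E[\psi'(H)\langle\nabla H,\nabla F\rangle W]+\E[\psi(H)\langle\nabla F,\nabla W\rangle].
\]
Replace the factor $F$ by $H$ on the left, $\nabla H$ by $\nabla F$ in the first term on the right, and $\psi(H)$ by $\psi(F)$ in the second. Each replacement costs $O(\|g\|_\infty\delta)$, because $W$, $\nabla W$ and $\nabla F$ are bounded in $L^4$ by \eqref{eq:V} and hypercontractivity. We obtain
\begin{equation}\label{eq:pert}
\E[(g(H)-\E g(Z))W]=-\E[\psi'(H)VW]-\tfrac13\E[\psi(F)\langle\nabla F,\nabla W\rangle]+O(\|g\|_\infty\delta).
\end{equation}
Take $W=V$ and subtract the cases $H=G^*$ and $H=F$; the middle terms cancel. Since $|\E[g(F)V]|\lesssim\|g\|_\infty\E V^2$ by \eqref{eq:gain}, it follows that
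\[
|\E[g(G^*)V]|\lesssim\|g\|_\infty(\E V^2+\delta)
\]
for every bounded continuous $g$. Finally take $W=1$ and $H=G^*$ in \eqref{eq:pert}, and apply the last bound to $\psi'$. This gives $\dTV(G^*,Z)\lesssim\E V^2+\delta\lesssim L^{-2}+|f|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
The effect of low multipoles on the estimator when $\fNL\ne0$, and the non-Gaussian shape of its law, are known in cosmology; see \cite{csz,skw}. We show that a single dipole coefficient produces heavy tails.

Assume $rL>2$. Let $\zeta$ be the coordinate of $X_1$ along the unit vector $e(x)=\sqrt{3/(4\pi)}\,x_3$. By \eqref{eq:Y}, $G^*$ is a polynomial of degree at most three in $\zeta$ whose coefficients are independent of $\zeta$. The coefficient of $\zeta^3$ is $\sigma^{-1}f^3C_1^{3/2}F(Q_e\xi)$.

We first show that $\E F(Q_e\xi)^2\gtrsim1$. Work in an orthonormal eigenbasis of $Q_eQ_e^{\top}$, with eigenvalues $q_i$. For $\theta>0$, let $\cE$ be the span of the eigenvectors with $q_i<\theta$. Keeping only the third chaos component, and using $|K|^2=6$ and $|K_i|^2\le2\mu$, we get
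\begin{equation}\label{eq:lead}
\E F(Q_e\xi)^2\ge\tfrac16\sum_{i,j,k}K_{ijk}^2q_iq_jq_k\ge\theta^3(1-\mu\dim\cE).
\end{equation}
If $v\in\cE$ and $u=Uv$, then $eu\in\cH'$ and $Q_e^{\top}v=2D(eu)$. Hence
\[
|eu|^2\lesssim L^\alpha|Q_e^{\top}v|^2\le\theta L^\alpha|v|^2\lesssim\theta|u|^2 .
\]
Given $\varepsilon\in(0,1)$, we can therefore choose $\theta$, independently of $L$, so that every unit vector $u\in U\cE$ satisfies $\int_{\{|x_3|\le\varepsilon\}}u^2\ge\frac12$. The belt $\{|x_3|\le\varepsilon\}$ has area $4\pi\varepsilon$, and the squares of an orthonormal family in $\cH$ sum to at most $N/(4\pi)$ at every point. Thus $\dim\cE=\dim U\cE\le2\varepsilon N$. Since $\mu N\lesssim1$, a small fixed $\varepsilon$ makes the right side of \eqref{eq:lead} at least $\theta^3/2$.

By hypercontractivity and the Paley--Zygmund inequality, there is now $\tau>0$, depending on $f$ but not on $L$, such that the coefficient of $\zeta^3$ has modulus at least $\tau$ with probability at least $\tau$. On that event, $|G^*|\ge\tau y^3$ whenever $\zeta$ is at distance at least $y$ from the three complex roots. Such values of $\zeta$ fill a subset of $[0,7y]$ of length at least $y$. So, for all $y>0$,
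\[
\dTV(G^*,Z)\ge\PP(|G^*|\ge\tau y^3)-\PP(|Z|\ge\tau y^3)\ge\frac{\tau y}{\sqrt{2\pi}}e^{-49y^2/2}-2e^{-\tau^2y^6/2}.
\]
For a large fixed $y$ the right side is a positive number $\nu(f)$ independent of $L$. This proves the first assertion.

For the second, choose integers $\max(6,2/r)<L_1<L_2<\cdots$ with $\nu(f_0/n)\ge1/L_n$, and set $\fNL(L)=f_0/n$ for $L_n\le L<L_{n+1}$. Then $\fNL(L)\to0$, while $\dTV(G^*,Z)\ge1/L$ for all $L\ge L_1$.
\end{proof}

\end{document}
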